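# A Short Proof of the Complexity Bounds for Two-Stage Stochastic IPs

Claude

*Autonomous unpublished manuscript*

## Abstract

A two-stage stochastic integer program (IP) consists of $n$ blocks of $r$ equations. The blocks share $s$ variables, each block has at most $t$ variables of its own, and the matrix entries are bounded by $\Delta$ in absolute value. Jansen, Klein and Reuter proved that the Graver elements of such a matrix have infinity norm at most $3^{\mathcal O(s^s(2r\Delta+1)^{rs})}$. They deduced an algorithm that is near-linear in $n$.

We give a short proof that uses the pigeonhole principle and Cramer's rule in place of cones and the Steinitz lemma. The resulting bound is also stronger: for fixed $r$ and $\Delta$ it is $2^{\mathcal O(s\log(2s))}$. For IPs with finite variable bounds we derive the algorithm as well, without an augmentation framework and with the dependence on $t$ made explicit.

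## 1 Introduction

A baker orders ingredients in the evening and learns only the next morning what the customers want. The baking plan can still be adapted then, but the order cannot. The baker therefore faces the following question.

> What should be ordered before the demand is known?

### 1.1 Integer Programming

With known demand, the numbers of sacks to order and trays to bake would be the variables of an integer program

$$\min\{c^Tx \mid \mathcal Ax=b,\ l\le x\le u,\ x \text{ integral}\}.$$

Throughout, all data are integral and the bounds $l\le u$ are finite. To solve an IP means to find an optimal solution or to report infeasibility. Running times count arithmetic operations, and logarithms are binary.

### 1.2 Two-stage stochastic IPs

With $n$ possible demands, the baker needs one order and $n$ baking plans. The constraint matrix becomes a *two-stage matrix*

$$\mathcal A=\begin{pmatrix}A^{(1)}&B^{(1)}&&\\ \vdots&&\ddots&\\ A^{(n)}&&&B^{(n)}\end{pmatrix}.$$

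Here $A^{(i)}\in\mathbb Z^{r\times s}$, each $B^{(i)}$ has $r$ rows and at most $t$ columns, and all entries have absolute value at most $\Delta$. The parameters $r,s,t,\Delta$ are positive integers. Vectors are split accordingly as $x=(x^{(0)},x^{(1)},\dots,x^{(n)})$.

The indecomposable integral kernel vectors of $\mathcal A$, its Graver elements, have entries bounded independently of $n$. This goes back to Hemmecke and Schultz [8], and Klein [12] gave the first explicit bound. Jansen, Klein and Reuter [11, Theorems 6 and 1] improved the bound to

$$3^{\mathcal O(s^s(2r\Delta+1)^{rs})} \tag{1}$$

and, using the framework of Eisenbrand et al. [4], stated the running time

$$3^{\mathcal O((r+s)s^s(2r\Delta+1)^{rs})}\cdot n\log^3 n\cdot\log\|u-l\|_\infty\cdot\log\|c\|_\infty. \tag{2}$$

To state our results, let

$$K:=(2r\Delta+1)^r\qquad\text{and}\qquad E:=(r\Delta)^r+s\log(sK).$$

**Theorem 1.** *A two-stage stochastic IP with finite bounds can be solved with*

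$$2^{\mathcal O((r+s)E)}\cdot nt\cdot\log(1+t+\|u-l\|_\infty)$$

*arithmetic operations.*

**Theorem 2.** *Let $\tau:=\min\{t,(2\Delta+1)^r\}$. Every Graver element $g$ of a two-stage matrix satisfies*

$$\|g\|_\infty\le 3^{(r\Delta)^r}\big((s+\tau)(r\Delta)^{r+1}\big)^{s+1}\le 2^{8E}.$$

Both summands of $E$ are at most $(sK)^s=s^s(2r\Delta+1)^{rs}$, the second because it is the logarithm of this number. So Theorem 2 implies (1), and Theorem 1 gives (2) without the factors $\log^3n$ and $\log\|c\|_\infty$.

Formula (2) suppresses the dependence on $t$. Some such dependence is unavoidable, as a solution has up to $s+nt$ entries. In Theorem 1 it is absorbed by the first factor whenever $t\le 2^{\mathcal O(E)}$, in particular when no $B^{(i)}$ repeats a column.

The proofs in [11, 12] first decompose a kernel vector into Graver elements of the single blocks, which are bounded by means of the Steinitz lemma. The pieces then have to be reassembled so that all blocks agree on the shared variables. This is done by Klein's lemma on multisets with equal sums, whose proof requires bounds on the generators of an intersection of cones.

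We choose the shared variables first, so nothing has to be reassembled. A long kernel vector is scaled down until its shared entries are almost integers, and these entries are rounded. The error in each block is smaller than the reciprocal of any basis determinant, so each block can remove it on its own. Clearing denominators then gives an integral kernel vector below the original one. This is the whole argument, and it is carried out in Lemmas 3 and 4.

### 1.3 Further Related Work

#### 1.3.1 Block-structured IPs

The closest other proof is due to Cslovjecsek, Eisenbrand, Pilipczuk, Venzin and Weismantel [2]. They reprove Klein's lemma with a bound of the same order as in [11] and allow the sums to differ slightly. Their argument also works with cones. Klein and Reuter [13] extend the lemma to multistage IPs.

These bounds are doubly exponential in $s$, and we know of no earlier Graver bound independent of $n$ that avoids this. The doubly exponential dependence on $r$ in Theorem 2 is necessary [12].

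Algorithms without a doubly exponential dependence on $s$ are already known. Cslovjecsek et al. [3] (for feasibility), Eisenbrand and Rothvoss [5], and Ligthart [14] guess residues of the shared variables and then use integer optimization in fixed dimension. They even allow large entries in the $A^{(i)}$. The interest of Theorem 1 thus lies in its elementary proof, and we claim no record for its running time.

#### 1.3.2 Techniques

Several ingredients are borrowed.

- Diophantine approximation was used by Frank and Tardos [6] to replace a long vector by a short one that satisfies the same inequalities with small coefficients. Lemma 4 is in this spirit.
- A common multiple of all basis determinants is central to [11] and [2]. Denominators of vertices are also exploited in [1, 14].
- Merging equal columns and penalizing slack variables are standard devices, used for example in [14].
- Section 3.3 is an instance of the proximity-scaling method of Hochbaum and Shanthikumar [9], which was developed for sparse IPs in [4, 10].

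Our contribution is the direct argument of Section 3.1.

## 2 Preliminaries

Let

$$D:=(r\Delta)^r\qquad\text{and}\qquad L:=\operatorname{lcm}(1,\dots,D).$$

A nonsingular integral $r\times r$ matrix with entries bounded by $\Delta$ has absolute determinant at most $r!\,\Delta^r\le D$. This determinant therefore divides $L$. Apart from textbook facts on linear programs, the following estimate is the only result we use without proof.

**Lemma 1** (Hanson [7])**.** *For every positive integer $N$ we have $\operatorname{lcm}(1,\dots,N)\le 3^N$.*

Our bounds are expressed through

$$Q_t:=r(s+t)\Delta D=(s+t)(r\Delta)^{r+1}\qquad\text{and}\qquad G_t:=3^D\,Q_t^{\,s+1}.$$

If $t\le 2K$, then $Q_t\le 3sK\cdot K^2\le(sK)^4$. Hence

$$\log G_t\le 2D+8s\log(sK)\le 8E\qquad\text{for } t\le 2K. \tag{3}$$

### 2.1 Simultaneous Approximation

**Lemma 2** (Dirichlet)**.** *For $\alpha\in\mathbb R^s$ and a positive integer $Q$, there is an integer $q$ with $1\le q\le Q^s$ such that every entry of $q\alpha$ is at distance less than $1/Q$ from an integer.*

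*Proof.* Cut $[0,1)^s$ into $Q^s$ half-open cubes of side length $1/Q$. Two of the points $k\alpha \bmod 1$, for $k=0,\dots,Q^s$, lie in the same cube. Let $q$ be the positive difference of their indices. □

### 2.2 Graver Elements

A *cycle* of $\mathcal A$ is an integral vector $h$ with $\mathcal Ah=0$. For real vectors, write $h\sqsubseteq y$ if $h_jy_j\ge0$ and $|h_j|\le|y_j|$ for all $j$. A nonzero cycle $g$ is a *Graver element* if $0$ and $g$ are the only cycles $h\sqsubseteq g$.

Negating a column preserves the two-stage form and its parameters. When studying one kernel vector, we may therefore assume that it is nonnegative.

## 3 Two-Stage Stochastic IPs

We first show that a cycle can be split off every long kernel vector. Both theorems follow from this fact.

### 3.1 Splitting Off a Cycle

The first lemma concerns a single block. It says that an almost solvable system with integral data is solvable.

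**Lemma 3.** *Let $B$ be an integral matrix with $r$ rows and entries bounded by $\Delta$, and let $a,\beta$ be integral vectors. Suppose that a real vector $v$ satisfies*

$$0\le v\le a\qquad\text{and}\qquad\|Bv-\beta\|_1<1/D.$$

*Then there is a vector $w$ with $0\le w\le a$ and $Bw=\beta$ such that $Lw$ is integral.*

*Proof.* The linear program

$$\min\{\mathbf 1^Tp+\mathbf 1^Tp'\mid Bw+p-p'=\beta,\ \ 0\le w\le a,\ \ p,p'\ge0\}$$

has its optimal value in $[0,1/D)$ and attains it at a vertex $(w,p,p')$. The basic variables of this vertex correspond to a nonsingular $r\times r$ submatrix of $(B\ \ I\ \ {-I})$, of absolute determinant $\delta\le D$. All other variables are at one of their bounds and hence integral.

By Cramer's rule, $\delta\cdot(w,p,p')$ is integral. The optimal value is thus a multiple of $1/\delta$ in $[0,1/D)$, so it is zero and $Bw=\beta$. Since $\delta$ divides $L$, the vector $Lw$ is integral. □

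**Lemma 4.** *Let $\mathcal A$ be a two-stage matrix, and let $y$ be a real vector with $\mathcal Ay=0$ and $\|y\|_\infty>G_t$. Then there is a cycle $h\sqsubseteq y$ different from $0$ and $y$.*

*Proof.* Assume $y\ge0$ and write $Q:=Q_t\ge2$. Let $y_m$ be a largest entry of $y$, so that $y_m>LQ^{s+1}$ by Lemma 1. Let $J:=\{1,\dots,s\}\cup\{m\}$, and let $a:=\lfloor y/L\rfloor$, rounded entrywise.

*Scaling.* Apply Lemma 2 to $y^{(0)}/y_m$ to obtain $q\le Q^s$, and set $\lambda:=q/y_m$. Then $\lambda y_m=q$. So for every $j\in J$, the number $\lambda y_j$ is at distance less than $1/Q$ from an integer. Moreover $\lambda<1/(LQ)$, which gives

$$0\le\lambda y_j\le\frac{y_j}{LQ}<\frac{a_j+1}{Q}\le a_j+\frac1Q\qquad\text{for all } j. \tag{4}$$

*Rounding.* Define

$$v_j:=\begin{cases}\text{the integer nearest to }\lambda y_j&\text{if } j\in J,\\ \min\{\lambda y_j,\,a_j\}&\text{otherwise.}\end{cases}$$

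By (4) and the choice of $q$, we have $0\le v\le a$ and $\|v-\lambda y\|_\infty<1/Q$. As $\lambda y$ lies in the kernel of $\mathcal A$, every block $i$ satisfies

$$\big\|A^{(i)}v^{(0)}+B^{(i)}v^{(i)}\big\|_1<\frac{r(s+t)\Delta}{Q}=\frac1D.$$

*Repairing.* Fix the integral entries $v_j$ with $j\in J$ and move them to the right-hand side. Every remaining variable belongs to just one block, so Lemma 3 can be applied to each block separately. Together with the fixed entries, this yields a vector $w$ with

$$\mathcal Aw=0,\qquad 0\le w\le a,\qquad w_m=q,\qquad Lw\text{ integral}.$$

Hence $h:=Lw$ is a cycle with $0\le h\le La\le y$. It differs from $0$ and $y$ because $0<h_m=Lq\le LQ^s<y_m$. □

### 3.2 A Bound on Graver Elements

By Lemma 4, every Graver element has norm at most $G_t$. It remains to replace $t$ by $\tau$.

**Theorem 2.** *Let $\tau:=\min\{t,(2\Delta+1)^r\}$. Every Graver element $g$ of a two-stage matrix satisfies $\|g\|_\infty\le G_\tau\le2^{8E}$.*

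*Proof.* Assume $g\ge0$. Within each $B^{(i)}$, merge equal columns into one and add up the corresponding entries of $g$. The new matrix has at most $\tau$ columns in each diagonal block, and the new vector $g'$ is a cycle of it with $\|g'\|_\infty\ge\|g\|_\infty$.

Every cycle $h'$ with $0\le h'\le g'$ arises by merging from a cycle $h$ with $0\le h\le g$: distribute each entry of $h'$ over the original columns. Since $h\in\{0,g\}$, we get $h'\in\{0,g'\}$. Lemma 4 now gives $\|g'\|_\infty\le G_\tau$, and (3) gives $G_\tau\le2^{8E}$. □

### 3.3 The Algorithm

We first bring the IP into a form with narrow blocks and a known feasible solution.

*Merging.* In each $B^{(i)}$, replace every class of variables with equal columns by their sum, and add up their bounds. The cost of a value of the sum is the cost of its cheapest distribution over the class. This distribution is found by starting at the lower bounds and raising the variables in order of increasing $c_j$, and it is integral for integral values. The new cost function has nondecreasing slopes, so it is convex. After grouping and sorting with $\mathcal O(nrt\log(2t))$ operations, it can be evaluated with $\mathcal O(t)$ operations.

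*Slack.* Append an identity matrix to each diagonal block. Each new integer variable $\sigma$ is unbounded and has cost $W|\sigma|$, where $W:=1+\|c\|_1\|u-l\|_\infty$. The original objective varies by less than $W$ within its bounds. So an optimum of the new problem has zero slack exactly if the original IP is feasible, and in that case it yields an optimum of the original IP.

The new problem minimizes a sum $f(x)=\sum_jf_j(x_j)$ of convex functions subject to $\mathcal A'x=b$ and the bounds. The two-stage matrix $\mathcal A'$ has at most $t':=(2\Delta+1)^r+r\le2K$ columns in each diagonal block. Let $G:=G_{t'}$, so that $G\le2^{8E}$ by (3).

The non-slack variables determine the slack, so the feasible set is finite. Setting them to their lower bounds gives a feasible solution $\bar x$. For $k\ge0$, let $\mathrm{IP}_k$ be the new problem with the additional constraint $x\equiv\bar x\pmod{2^k}$ in every coordinate. Our goal is to solve $\mathrm{IP}_0$.

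**Lemma 5.** *If $x$ is optimal for $\mathrm{IP}_{k+1}$, then $\mathrm{IP}_k$ has an optimal solution $z$ with $\|z-x\|_\infty\le2^{k+1}G$.*

*Proof.* Choose an optimal solution $z$ of $\mathrm{IP}_k$ that minimizes $\|z-x\|_1$, and suppose that the bound fails. Lemma 4, applied to $(z-x)/2^{k+1}$, gives a nonzero cycle $h$ of $\mathcal A'$ with $d:=2^{k+1}h\sqsubseteq z-x$.

In every coordinate, $x+d$ and $z-d$ lie between $x$ and $z$. They are therefore feasible for $\mathrm{IP}_{k+1}$ and $\mathrm{IP}_k$, respectively. Their sum is $x+z$, so convexity of the $f_j$ gives

$$f(x+d)+f(z-d)\le f(x)+f(z).$$

Optimality of $x$ implies $f(x+d)\ge f(x)$, and hence $f(z-d)\le f(z)$. But $z-d$ is closer to $x$ than $z$ is, a contradiction. □

**Theorem 1.** *A two-stage stochastic IP with finite bounds can be solved with*

$$2^{\mathcal O((r+s)E)}\cdot nt\cdot\log(1+t+\|u-l\|_\infty)$$

*arithmetic operations.*

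*Proof.* Let $k_0\ge0$ be the least integer with $2^{k_0}>t\|u-l\|_\infty$. The bounds of each non-slack variable differ by less than $2^{k_0}$, so $\bar x$ is the only solution of $\mathrm{IP}_{k_0}$. We solve $\mathrm{IP}_k$ for $k=k_0-1,\dots,0$ in turn.

Let $x$ be optimal for $\mathrm{IP}_{k+1}$. By Lemma 5, it suffices to find the cheapest point $x+2^ke$ within the bounds, where $e$ ranges over the cycles of $\mathcal A'$ with $\|e\|_\infty\le2G$.

Try all of the at most $(4G+1)^s$ admissible values of $e^{(0)}$. Once $e^{(0)}$ is fixed, the blocks are independent, and block $i$ is solved by dynamic programming. Choose the entries of $e^{(i)}$ one after another, and keep the cheapest choice for each value of the partial sum of columns weighted by these entries. The final sum must equal $-A^{(i)}e^{(0)}$.

The partial sums are vectors in $\mathbb Z^r$ of infinity norm at most $2t'\Delta G\le2G^2$. So there are at most $t'\le G$ steps, each with at most $(4G^2+1)^r$ states and $4G+1$ choices per state. Each choice takes $\mathcal O(r+t)$ operations.

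One value of $k$ thus takes $G^{\mathcal O(r+s)}\cdot nt$ operations. The theorem follows from $G\le2^{8E}$ and $k_0=\mathcal O(\log(1+t+\|u-l\|_\infty))$, as the preprocessing fits into the same bound. □
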